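# A central limit theorem in $l^1$ for centered eigenvalues – Application to covariance operators with slowly decaying spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the eigenvalues of a covariance operator decay slowly, its empirical version fails the CLT in nuclear norm. We show that the empirical spectrum, centered at its mean, still has a limit law in $l^1$ at the rate $n^{-1/2}$. This holds for i.i.d. random functions whose standardized linear functionals have uniformly bounded moments of some order $q>4$, and it is false for $q=4$. No decay or gap condition is needed. The limit is Gaussian when the eigenvalues are simple. The proof rests on a dimension-free inequality for sums of i.i.d. self-adjoint operators of bounded rank. We also prove that the centered nuclear norm of a normalized sum of i.i.d. centered operators has a limit law whenever the summands have a square integrable nuclear norm.

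*Key words:* Nuclear operators; Central limit theorem; Empirical eigenvalues; Covariance operators; Random functions

## 1 About the CLT for empirical eigenvalues

Let $X,X_1,\dots,X_n$ be i.i.d. centered random elements of a real, separable, infinite dimensional Hilbert space $H$, with $\mathbb E|X|^2<\infty$. Writing $(u\otimes v)(x)=\langle u,x\rangle v$, set

$$\Gamma=\mathbb E(X\otimes X),\qquad \Gamma_n=\frac1n\sum_{k=1}^nX_k\otimes X_k .$$

Their decreasing sequences of eigenvalues, $(\lambda_j)$ and $(\hat\lambda_j)$, are basic objects of functional principal component analysis. Both belong to $l^1$.

When $\mathbb E|X|^4<\infty$, the Hilbert–Schmidt CLT of Dauxois, Pousse and Romain (1982) controls these sequences in $l^2$. Mas (2006) argued that covariance operators should be studied in the nuclear norm $\|\cdot\|_1$. He proved the CLT in that norm when $\sum_j\sqrt{\lambda_j}<\infty$ and the principal component scores have bounded kurtosis. An exact criterion follows from the noncommutative Khintchine inequality of Lust-Piquard and Pisier (1991) and the cotype 2 property of the trace class; see Pisier (1992) for both facts. Any such theorem requires some decay, because $\Gamma_n$ has rank at most $n$:

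$$\|\Gamma_n-\Gamma\|_1\ \ge\ \sum_j|\hat\lambda_j-\lambda_j|\ \ge\ \sum_{j>n}\lambda_j .$$

If $\lambda_j=j^{-\alpha}$ with $1<\alpha<3/2$, the right side is much larger than $n^{-1/2}$, even for Gaussian data. In general it can tend to zero arbitrarily slowly.

We prove that **for the spectrum, this obstruction lies entirely in the mean**, under a moment condition. Suppose that for some $q>4$,

$$\|\langle X,u\rangle\|_{L^q}^2\le K\langle\Gamma u,u\rangle\qquad\text{for all }u\in H. \tag{1}$$

Then, with a universal constant $C$,

$$\mathbb E\sum_{j\ge1}|\hat\lambda_j-\mathbb E\hat\lambda_j|\le \frac{CqK}{q-4}\,\frac{\operatorname{tr}\Gamma}{\sqrt n}, \tag{2}$$

and $\sqrt n(\hat\lambda_j-\mathbb E\hat\lambda_j)_{j\ge1}$ converges in law in $l^1$. For scale mixtures of Gaussian vectors we find the exact moment condition under which this convergence holds for every covariance. It is strictly stronger than a fourth moment. For the scalar statistic $\sqrt n\|\Gamma_n-\Gamma\|_1$, centered at its mean, $\mathbb E|X|^4<\infty$ is enough for a limit law. We treat only i.i.d. data, and we do not compute the centerings.

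Two lines of earlier work are close to these results.

The first is perturbation theory. Koltchinskii and Giné (2000) obtained a CLT in $l^2$ for spectra of kernel matrices. Jirak and Wahl (2023) and Bae and Polonik (2026) expand eigenvalues, or groups of them, which are sufficiently separated from the rest of the spectrum. Inequality (2) includes all the eigenvalues for which such separation fails.

The second is concentration of spectral measures. Guionnet and Zeitouni (2000), Bobkov and Götze (2010) and Meckes and Meckes (2013) work in finite dimension under concentration assumptions on the entries. Guntuboyina and Leeb (2009) need only independent observations. Their rank argument bounds the fluctuations of the eigenvalue counting function by $\sqrt n$. For $\Gamma=I_d$, this has the strength of (2) only when $d$ is at least of order $n$. To our knowledge, neither (2) nor the limit theorems below were known.

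The proof counts the eigenvalues above each level after a change of variables that makes the data isotropic. The smoothing this produces is a form of the spectral averaging used for random Schrödinger operators (Combes and Hislop (1994)). The Lorentz norm below, and the idea of centering a divergent $L^1$ norm, appear in the commutative setting in del Barrio, Giné and Matrán (1999). The use of the Efron–Stein inequality in Theorem 7 follows del Barrio and Loubes (2019).

## 2 Eigenvalues and the Lorentz norm

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the norm of the Schatten class $\mathcal C_p$, and $|\cdot|_p$ for that of $l^p$. Constants $C$ are universal, and constants $C_r$ depend only on $r$.

For a compact self-adjoint $M$, let $\lambda(M)=(\lambda_j(M))_{j\ge1}$ be its positive eigenvalues in decreasing order, completed by zeros. The negative eigenvalues are described by $\lambda(-M)$. Let $N_M(t)$ be the number of eigenvalues larger than $t$. The inequalities of Lidskii, Hoffman–Wielandt and Weyl, and interlacing, give

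$$|\lambda(M)-\lambda(M')|_p\le\|M-M'\|_p\quad(p=1,2,\infty),\qquad |N_M-N_{M'}|\le\operatorname{rank}(M-M'). \tag{3}$$

See Bhatia (1997); the compact case follows by compression. Since the sequences are ordered,

$$\sum_j|\lambda_j(M)\wedge b-\lambda_j(M')\wedge b|=\int_0^b|N_M(t)-N_{M'}(t)|\,dt,\qquad 0<b\le\infty. \tag{4}$$

We use the Efron–Stein inequality in the following form. If $Z$ is a square integrable Hilbert valued function of independent variables, and $Z_i$ is a function of all but the $i$-th of them, then $\mathbb E|Z-\mathbb EZ|^2\le\sum_i\mathbb E|Z-Z_i|^2$.

For a real random variable, the Lorentz norm is

$$\|Y\|_{2,1}=\int_0^\infty\mathbb P(|Y|>t)^{1/2}dt .$$

It is a monotone, countably subadditive norm, and $\|Y\|_{L^2}\le\|Y\|_{2,1}\le\frac p{p-2}\|Y\|_{L^p}$ for $p>2$.

Let $\widetilde w(t)=\pi^{-1}\,\mathrm{p.v.}\!\int w(s)(s-t)^{-1}ds$ be the Hilbert transform. It satisfies

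$$\operatorname{Leb}\{t:\|\widetilde w(t)\|_E>a\}\le \frac Ca\int\|w(s)\|_E\,ds \tag{5}$$

for $E=\mathbb R$ (Kolmogorov) and for $E=L^4(\mathbb P)$ (Benedek, Calderón and Panzone (1962)). We need the following consequence, obtained by Marcinkiewicz's truncation argument.

**Lemma 1** *For a jointly measurable real process $w$ with $\int\|w(s)\|_{2,1}ds<\infty$, and for $a>0$,*

$$\int\mathbb P(|\widetilde w(t)|>a)^{1/2}dt\le\frac Ca\int\|w(s)\|_{2,1}\,ds .$$

**Proof.** We may assume $w\ge0$ and $a=1$. Put $p(t)=\mathbb P(|\widetilde w(t)|>1)$ and $F=F(s,v)=\mathbb P(w(s)>v)$. For $u\in(0,1)$, let $w_2(s)$ be the minimum of $w(s)$ and $\inf\{v\ge0:F(s,v)\le u\}$, and let $w_1=w-w_2$. Then

$$\|w_1(s)\|_{L^1}=\int_0^\infty F\,1_{\{F\le u\}}dv,\qquad\|w_2(s)\|_{L^4}\le\int_0^\infty F^{1/4}1_{\{F>u\}}dv .$$

If $p(t)>u$, then $\mathbb P(|\widetilde w_1(t)|>1/2)>u/2$ or $\|\widetilde w_2(t)\|_{L^4}>(u/2)^{1/4}/2$. For the first alternative use Markov's inequality in $t$, Fubini's theorem and (5) with $E=\mathbb R$. For the second use (5) with $E=L^4$. This gives

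$$\operatorname{Leb}\{p>u\}\le C\iint\Big(\frac Fu1_{\{F\le u\}}+\Big(\frac Fu\Big)^{1/4}1_{\{F>u\}}\Big)dv\,ds .$$

Integrate against $du/(2\sqrt u)$ on $(0,1)$. The left side becomes $\int\sqrt p$, and the right side is at most $3C\iint\sqrt F$. ■

## 3 Main results

### 3.1 The fluctuations of the spectrum

Fix an integer $r\ge1$ and a symmetric $r\times r$ matrix $J$ with $\|J\|\le1$. Let $V,V_1,V_2,\dots$ be i.i.d. random linear maps from $\mathbb R^r$ to $H$, and put

$$T=VJV^*,\qquad T_i=V_iJV_i^* .$$

The case $T=X\otimes X$ corresponds to $r=1$ and $V^*u=\langle X,u\rangle$. Our assumption is

$$\mathcal D:\qquad \kappa=\sup_{(e_p)}\ \sum_p\big\|\,|V^*e_p|^2\big\|_{2,1}<\infty,$$

where the supremum runs over the orthonormal bases of $H$. The condition of Mas concerns the columns of the random operator, whereas $\mathcal D$ concerns only the diagonal entries of $VV^*$. It implies $\mathbb E\|T\|_1^2\le\mathbb E\|V\|_2^4\le\kappa^2$. We exclude the trivial case $\kappa=0$.

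**Lemma 2** *Under $\mathcal D$ there is an injective positive operator $D$ with $\operatorname{tr}D\le2\kappa$ and*

$$\big\|\,|V^*u|^2\big\|_{2,1}\le\langle Du,u\rangle\qquad(u\in H). \tag{6}$$

**Proof.** The left side of (6) is convex and homogeneous of degree two, so it is the square of a seminorm $\nu$. Suppose $\sum_{i\le k}\langle u_i,v\rangle^2\le|v|^2$ for all $v$. The map sending the canonical basis of $\mathbb R^k$ to $(u_i)$ is a contraction into a $k$-dimensional subspace of $H$, hence an average of isometries. By convexity, $\sum\nu(u_i)^2\le\kappa$.

Pietsch's domination theorem (Diestel, Jarchow and Tonge (1995), Theorem 2.12) then provides a probability $\mu$ on the unit ball with $\nu(u)^2\le\kappa\int\langle u,v\rangle^2d\mu(v)$. Take $D=\kappa\int v\otimes v\,d\mu(v)+D_0$, with $D_0$ positive, injective and of trace $\kappa$. ■

Let $A$ be a deterministic compact self-adjoint operator and $M_k=A+T_1+\dots+T_k$. Given $n$ and $b>0$, put

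$$\eta=20r^{3/2}\sqrt n,\qquad \omega_k(b)=b\,\mathbb E\operatorname{Im}\operatorname{tr}\big[D(M_k-i\eta D-ib)^{-1}\big].$$

The inverse, taken in the complexification of $H$, has norm at most $1/b$. Thus $0\le\omega_k(b)\le\operatorname{tr}D$. The next estimate is localized in the spectrum, so that it will also yield tightness.

**Proposition 3** *Assume $\mathcal D$, and let $M_n'$ be an independent copy of $M_n$. Then*

$$\int_0^b\mathbb E|N_{M_n}-N_{M_n'}|\,dt\le C_r\sqrt n\Big(\sum_{k=0}^n2^{k-n}\omega_k(b)+b\,\mathbb P(\|V\|_2^2>b/8)^{1/2}\Big). \tag{7}$$

**Proof.** Let $\Pi$ project on the first $d$ eigenvectors of $D$, and replace $A,V,D$ by $\Pi A\Pi,\Pi V,\Pi D$. This preserves (6) and does not increase $\|V\|_2$. As $d\to\infty$, the compressions of $M_k$ converge in norm, and $\omega_k(b)$ converges by dominated convergence. By (3), (4) and Fatou's lemma, it suffices to work in $\mathbb R^d$, with $D$ invertible.

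For a symmetric matrix $M$ and $\operatorname{Im}z\ge0$, define

$$R_M(z)=(M-z-i\eta D)^{-1}.$$

This is a complex symmetric matrix, and its imaginary part $R_M^*(\eta D+\operatorname{Im}z)R_M$ is real and positive.

*Step 1: the effect of one summand.* Fix $t>0$, and set

$$B=D^{-1/2}(M-t)D^{-1/2},\qquad L_M=(B-i\eta)^{-1}=D^{1/2}R_M(t)D^{1/2}.$$

By Sylvester's law of inertia, $N_M(t)$ is the number of positive eigenvalues of $B$. Choose a smooth $f$, equal to $0$ on $(-\infty,-\eta]$ and to $1$ on $[\eta,\infty)$, with $0\le f'\le1/\eta$. Put $\Phi(M)=\operatorname{tr}f(B)$. Since $\operatorname{Im}(x-i\eta)^{-1}\ge1/(2\eta)$ on $[-\eta,\eta]$,

$$|N_M(t)-\Phi(M)|\le2\eta\operatorname{tr}\operatorname{Im}L_M,\qquad f'(x)\le2\operatorname{Im}(x-i\eta)^{-1}. \tag{8}$$

Let $U=D^{-1/2}V$ and $Q=U^*L_MU=V^*R_M(t)V$, and define

$$\theta(Q)=\operatorname{tr}\operatorname{Im}Q+1_{\{\|Q\|>1/2\}} .$$

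We claim that

$$|\Phi(M+T)-\Phi(M)|\le8r\,\theta(Q),\qquad\|L_{M+T}-L_M\|_1\le\frac{2r}\eta\,\theta(Q). \tag{9}$$

Suppose first that $\|Q\|>1/2$. The first difference is at most $r\int f'=r$ by interlacing. The second has rank at most $r$ and operator norm at most $2/\eta$. So (9) holds.

Suppose now that $\|Q\|\le1/2$, and write $L_s=L_{M+sT}$ for $0\le s\le1$. The resolvent identity $L_0-L_s=sL_sUJU^*L_0$ gives $L_0U=L_sU(I+sJQ)$. Hence

$$\|L_sU\|_2\le2\|L_0U\|_2,\qquad\text{where}\quad\eta\|L_0U\|_2^2=\operatorname{tr}\operatorname{Im}Q .$$

Therefore $\|L_1-L_0\|_1\le\|L_1U\|_2\|U^*L_0\|_2\le2\eta^{-1}\operatorname{tr}\operatorname{Im}Q$. Also, by (8),

$$\Big|\frac d{ds}\Phi(M+sT)\Big|\le\operatorname{tr}\big[U^*f'(B+sUJU^*)U\big]\le2\eta\|L_sU\|_2^2\le8\operatorname{tr}\operatorname{Im}Q .$$

This proves (9).

*Step 2: a recursion.* Recall that $V$ is independent of the $M_k$. For $0\le k\le n$ put

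$$\bar R_k=\mathbb ER_{M_k},\qquad Q_k=V^*R_{M_k}(t)V,\qquad\bar Q_k=V^*\bar R_k(t)V,$$

$$h_k(t)=\|\theta(Q_k)\|_{L^2},\qquad\rho_k(t)=\operatorname{tr}[D\operatorname{Im}\bar R_k(t)],\qquad\sigma_k(t)=\mathbb P(\|\bar Q_k\|>1/4)^{1/2}.$$

Diagonalizing the deterministic positive matrix $\operatorname{Im}\bar R_k(t)$ and using (6), we get

$$\|\operatorname{tr}\operatorname{Im}\bar Q_k\|_{2,1}\le\rho_k(t). \tag{10}$$

For a complex unit vector $x$, apply (6) to the real and imaginary parts of $D^{-1/2}x$. This gives $\||U^*x|^2\|_{L^2}\le1$. By the singular value decomposition and the Cauchy–Schwarz inequality, every deterministic complex matrix $F$ therefore satisfies $\mathbb E\|U^*FU\|_2^2\le\|F\|_1^2$.

Apply the Efron–Stein inequality conditionally on $V$, deleting one summand at a time. Exchangeability, the last bound and (9) give, for $k\ge1$,

$$\mathbb E\|Q_k-\bar Q_k\|_2^2\le k\,\mathbb E\|L_{M_k}-L_{M_{k-1}}\|_1^2\le\frac{4r^2n}{\eta^2}\,h_{k-1}^2 .$$

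On the other hand,

$$\theta(Q_k)\le\operatorname{tr}\operatorname{Im}\bar Q_k+1_{\{\|\bar Q_k\|>1/4\}}+5\sqrt r\,\|Q_k-\bar Q_k\|_2 .$$

Our choice of $\eta$ now yields

$$h_k\le\rho_k+\sigma_k+\tfrac12h_{k-1}\qquad(0\le k\le n),$$

with $h_{-1}=0$. A second application of the Efron–Stein inequality and (9) gives $\operatorname{Var}\Phi(M_n)\le64r^2nh_{n-1}^2$. Together with (8), this shows that

$$\mathbb E|N_{M_n}(t)-N_{M_n'}(t)|\le4\eta\rho_n+16r\sqrt n\,h_{n-1}\le C_r\sqrt n\sum_{k=0}^n2^{k-n}(\rho_k+\sigma_k)(t). \tag{11}$$

*Step 3: integration over the level.* The function $R_M$ is analytic near the closed upper half plane, has positive imaginary part, and equals $-z^{-1}I+O(|z|^{-2})$ at infinity. Its Herglotz representation reads

$$R_M(z)=\frac1\pi\int\frac{\operatorname{Im}R_M(s)}{s-z}\,ds\quad(\operatorname{Im}z>0),\qquad\int\operatorname{Im}R_M(s)\,ds=\pi I .$$

Since $\|R_M\|\le\|D^{-1}\|/\eta$, the mean $\bar R_k$ is continuous up to the real line and satisfies the same identities. In particular,

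$$\int_{-2b}^{2b}\rho_k\le5\int\frac{b^2\rho_k(s)}{s^2+b^2}\,ds=5\pi\,\omega_k(b). \tag{12}$$

Let $w(s)=V^*\operatorname{Im}\bar R_k(s)V$. Then $\bar Q_k=\widetilde w(t)+iw(t)$ for almost every $t$, and $\int\operatorname{tr}w=\pi\|V\|_2^2$. Write $w=w_1+w_2$, where $w_1=w1_{[-2b,2b]}$. For $0<t<b$ we have $\|\widetilde w_2(t)\|\le\|V\|_2^2/b$. So $\|\bar Q_k\|>1/4$ forces one of three events:

- $\|V\|_2^2>b/8$;
- $\operatorname{tr}w(t)>1/16$;
- some entry of $\widetilde w_1(t)$ exceeds $1/(16r)$ in absolute value.

The second event is handled by Chebyshev's inequality and (10). The third is handled by Lemma 1 and (10), since the entries of $w$ are bounded by its trace. We obtain

$$\int_0^b\sigma_k\le b\,\mathbb P(\|V\|_2^2>b/8)^{1/2}+C_r\int_{-2b}^{2b}\rho_k .$$

Combining this with (11) and (12) proves (7). ■

**Theorem 4** *Under $\mathcal D$, for every deterministic compact self-adjoint $A$ and every $n$, the operator $M_n=A+T_1+\dots+T_n$ satisfies*

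$$\mathbb E\sum_{j\ge1}|\lambda_j(M_n)-\mathbb E\lambda_j(M_n)|\le C_r\,\kappa\sqrt n .$$

**Proof.** Let $b\to\infty$ in (7). We have $\omega_k\le2\kappa$, and the last term tends to zero because $\mathbb E\|V\|_2^4<\infty$. Conclude with (4) and Jensen's inequality. ■

**Remark 5** *A condition on all bases is needed.* Suppose the left side in Theorem 4 is at most $c\sqrt n$ for all $A$ and $n$. Take $A=a\sum_{p\le m}2^{-p}e_p\otimes e_p$. As $a\to\infty$, $\lambda_p(M_n)-a2^{-p}$ tends to $\sum_i\langle T_ie_p,e_p\rangle$ in $L^1$ for $p\le m$. The scalar CLT then gives

$$\sum_p(\operatorname{Var}\langle Te_p,e_p\rangle)^{1/2}\le c\sqrt{\pi/2}.$$

For $T=X\otimes X$, condition $\mathcal D$ with $L^2$ in place of the Lorentz norm is thus necessary. Proposition 9 will show that it is not sufficient.

*The constant must depend on the rank.* Let $r=2^m$ with $m\ge2$, and let $\ell$ be uniform on $\{1,\dots,m\}$. Let $V$ have $2^\ell$ nonzero columns, independent and uniform on the sphere of radius $2^{-\ell/2}$ in $\mathbb R^d$. Then $\||V^*u|^2\|_{L^4}\le C|u|^2/d$ on $\mathbb R^d$, so $\kappa\le C$. Take $A=0$. As $d\to\infty$ the columns become orthogonal, and the counting function becomes $\sum_i2^{\ell_i}1_{\{2^{-\ell_i}>t\}}$. For $2^{-l-1}<t<2^{-l}$ and $1\le l\le m$, each summand has variance at least $4^{l-1}/(2m)$. Letting $n\to\infty$ in (4) shows that $C_r$ is at least of order $\sqrt{\log r}$.

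### 3.2 Weak convergence in $l^1$

In this paragraph $\Gamma=\mathbb ET$, $\Gamma_n=n^{-1}\sum_{i\le n}T_i$ and $S_n=\sqrt n(\Gamma_n-\Gamma)$. By the Hilbert space CLT, $S_n$ converges in law in $\mathcal C_2$ to a Gaussian operator $G$, which need not be nuclear. The variables $\|S_n\|_2^2$ are uniformly integrable, since they have the same mean as their limit.

**Theorem 6** *Assume $\mathcal D$.*

*(i) The sequence $\lambda(G)-\mathbb E\lambda(G)$ belongs to $l^1$ almost surely, and $\lambda(S_n)-\mathbb E\lambda(S_n)$ converges to it in law in $l^1$.*

*(ii) Suppose that $\Gamma$ is injective and has infinitely many positive eigenvalues. For each positive eigenvalue $\mu$, let $(\zeta_j:\lambda_j(\Gamma)=\mu)$ list in decreasing order all the eigenvalues of the compression of $G$ to $\ker(\Gamma-\mu)$. Then*

$$\sqrt n\,\big(\lambda(\Gamma_n)-\mathbb E\lambda(\Gamma_n)\big)\longrightarrow\zeta-\mathbb E\zeta\qquad\text{in law in }l^1 .$$

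*If these eigenvalues are simple, with unit eigenvectors $e_j$, the limit is Gaussian and*

$$\mathbb E\sum_j\Big|\sqrt n\big(\lambda_j(\Gamma_n)-\mathbb E\lambda_j(\Gamma_n)\big)-\langle S_ne_j,e_j\rangle\Big|\longrightarrow0. \tag{13}$$

**Proof.** Take $A=-n\Gamma$ in (i) and $A=0$ in (ii). In both cases the sequence under study is $Y_n=n^{-1/2}(\lambda(M_n)-\mathbb E\lambda(M_n))$.

Its finite dimensional distributions converge as stated. In (i) this follows from the continuity of $\lambda_j$. In (ii) it follows from (3) and the first order perturbation of an isolated eigenvalue of finite multiplicity (Kato (1976)). The means converge too, because $\lambda_j(S_n)$ and $\sqrt n|\lambda_j(\Gamma_n)-\lambda_j(\Gamma)|$ are bounded by $\|S_n\|_2$. The limits lie in $l^1$ by Theorem 4 and Fatou's lemma. It remains to prove

$$\lim_{m\to\infty}\limsup_n\sum_{j>m}\mathbb E|Y_{n,j}|=0. \tag{14}$$

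Fix $\varepsilon>0$, and take $b=\varepsilon\sqrt n$ in (i), $b=\varepsilon n$ in (ii). By (4) and (7), as $n\to\infty$,

$$\sum_{j>m}\mathbb E|Y_{n,j}|\le C_r\sum_{k=0}^n2^{k-n}\omega_k(b)+\frac2{\sqrt n}\,\mathbb E\sum_{j>m}(\lambda_j(M_n)-b)_++o(1). \tag{15}$$

*Case (i).* If $y=(M_k-i\eta D-ib)^{-1}D^{1/2}x$, taking imaginary parts gives $\eta|D^{1/2}y|^2\le|x||D^{1/2}y|$. Thus $D^{1/2}(M_k-i\eta D-ib)^{-1}D^{1/2}$ has norm at most $1/\eta$. Computing its trace in an eigenbasis of $D$, with eigenvalues $d_p$, we find

$$\omega_k(b)\le\sum_p\min(d_p,b/\eta)\le\sum_p\min(d_p,\varepsilon).$$

This tends to zero with $\varepsilon$. The second term of (15) is at most $2\varepsilon^{-1}\mathbb E\big[\|S_n\|_2^2\,1_{\{\|S_n\|_2^2>m\varepsilon^2\}}\big]$. It tends to zero as $m\to\infty$, uniformly in $n$.

*Case (ii).* For fixed $l$ we have $M_{n-l}/n\to\Gamma$ almost surely, and $\eta/n\to0$. By dominated convergence,

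$$\sum_{k=0}^n2^{k-n}\omega_k(\varepsilon n)\longrightarrow2\operatorname{tr}\big[D\,\varepsilon^2(\Gamma^2+\varepsilon^2)^{-1}\big].$$

This tends to zero with $\varepsilon$, because $\Gamma$ is injective. Once $\lambda_m(\Gamma)\le\varepsilon/2$, we have for $j>m$

$$(\lambda_j(\Gamma_n)-\varepsilon)_+\le\varepsilon^{-1}|\lambda_j(\Gamma_n)-\lambda_j(\Gamma)|^2 .$$

By (3), the second term of (15) is then at most $2\varepsilon^{-1}n^{-1/2}\mathbb E\|S_n\|_2^2$, which tends to zero.

This proves (14). When the eigenvalues are simple, each term of (13) tends to zero by first order perturbation and uniform integrability. The tails are controlled by (14) and by $\mathbb E|\langle S_ne_j,e_j\rangle|\le\langle De_j,e_j\rangle$. ■

### 3.3 The nuclear norm

For the nuclear norm alone, we can drop $\mathcal D$, the bound on the rank, and self-adjointness.

**Theorem 7** *Let $T,T_1,T_2,\dots$ be i.i.d. centered elements of $\mathcal C_1$ with $0<\mathbb E\|T\|_1^2<\infty$. Let $G$ be the Gaussian limit in $\mathcal C_2$ of $S_n=n^{-1/2}\sum_{i\le n}T_i$, and let $\Pi_m$ project on the first $m$ vectors of an orthonormal basis. Then*

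$$Z_m=\|\Pi_mG\Pi_m\|_1-\mathbb E\|\Pi_mG\Pi_m\|_1$$

*converges in $L^2$ to a nondegenerate variable $Z$, and $\|S_n\|_1-\mathbb E\|S_n\|_1$ converges in law to $Z$.*

**Proof.** Write $B=U(B)|B|$ for the polar decomposition. For $B\in\mathcal C_2$ and $F\in\mathcal C_1$, put $g(B,F)=\operatorname{tr}U(B)^*F$. Call $(B,F)$ *regular* if $\langle Fy,x\rangle=0$ for all $y\in\ker B$ and $x\in\ker B^*$.

*Step 1: $g$ is continuous at regular pairs.* Let $B_k\to B$ in $\mathcal C_2$. Any weak cluster point $W$ of $U(B_k)$ satisfies $W|B|=B$ and $W^*B=|B|$. So $W-U(B)$ vanishes on $(\ker B)^\perp$ and has range in $\ker B^*$. Regularity gives $\operatorname{tr}W^*F=g(B,F)$. Since $g$ is 1-Lipschitz in $F$, continuity follows.

*Step 2: $(B+tF,F)$ is regular for almost every $t$.* Put $B_t=B+tF$, and let $\|\cdot\|_{(k)}$ be the sum of the $k$ largest singular values $s_1,\dots,s_k$. The functions $\varphi_k(t)=\|B_t\|_{(k)}-\|B\|_{(k)}$ are convex and $\|F\|_1$-Lipschitz. A subsequence converges pointwise to a convex function $\varphi$.

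Take unit vectors $y\in\ker B_t$ and $x\in\ker B_t^*$. Let $W_k$ be the restriction of $U(B_t)$ to the first $k-1$ singular vectors, plus $\pm\,y\otimes x$. It is a contraction of rank at most $k$, and $\operatorname{tr}W_k^*B_t=\|B_t\|_{(k-1)}$. Hence

$$\varphi_k(t')-\varphi_k(t)\ge(t'-t)\operatorname{tr}W_k^*F-s_k(B_t).$$

In the limit, both numbers $g(B_t,F)\pm\langle Fy,x\rangle$ are subgradients of $\varphi$ at $t$. They coincide wherever $\varphi$ is differentiable.

*Step 3: if $T$ and $G$ are independent, $(G,T)$ is almost surely regular.* For $E\in\mathcal C_2$, let $F=\mathbb E[\langle T,E\rangle T]\in\mathcal C_1$, using the Hilbert–Schmidt inner product. If $F\ne0$, Gaussian regression gives $G=G'+\gamma F$, where $\gamma$ is a nondegenerate real Gaussian variable independent of $G'$. By Step 2, $(G,F)$ is almost surely regular. Let $E$ run through an orthonormal basis of $\mathcal C_2$. The closed span in $\mathcal C_2$ of the corresponding $F$ contains $T$ almost surely, which proves the claim.

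*Step 4: convergence.* Put $\Delta_{n,m}=\|S_n\|_1-\|\Pi_mS_n\Pi_m\|_1$ and $S_n'=n^{-1/2}\sum_{i<n}T_i$. The Efron–Stein inequality gives

$$\operatorname{Var}\Delta_{n,m}\le\mathbb E(\alpha_n-\alpha_{n,m})^2,\qquad\alpha_n=\sqrt n\big(\|S_n'+T/\sqrt n\|_1-\|S_n'\|_1\big),$$

where $\alpha_{n,m}$ is defined likewise after compression by $\Pi_m$. Both are bounded in absolute value by $\|T\|_1$. By convexity, $g(S_n',T)\le\alpha_n\le g(S_n'+T/\sqrt n,T)$, and similarly for $\alpha_{n,m}$.

By Skorokhod's representation we may suppose that $S_n'\to G$ almost surely in $\mathcal C_2$, with $T$ independent of these variables. Steps 1 and 3 show that $\alpha_n$ and $\alpha_{n,m}$ both tend to $g(G,T)$ as $n,m\to\infty$. Hence $\operatorname{Var}\Delta_{n,m}\to0$.

For fixed $m,m'$, the finite dimensional CLT gives $\operatorname{Var}(Z_m-Z_{m'})=\lim_n\operatorname{Var}(\Delta_{n,m}-\Delta_{n,m'})$. So $(Z_m)$ is Cauchy in $L^2$. The convergence in law follows from Theorem 4.2 of Billingsley (1968).

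*Step 5: nondegeneracy.* Take $G=G'+\gamma F$ with $F\neq0$, as in Step 3. By Steps 1 and 2 and dominated convergence,

$$\|\Pi_mG\Pi_m\|_1-\|\Pi_mG'\Pi_m\|_1\longrightarrow\int_0^\gamma g(G'+tF,F)\,dt .$$

So $Z$ equals this integral plus a function of $G'$. Since $(F,F)$ is regular, the integrand $g(F+G'/t,F)$ tends to $\|F\|_1>0$ as $t\to+\infty$. Given $G'$, the variable $Z$ is therefore a nonconstant continuous function of $\gamma$. ■

## 4 Application to random functions

### 4.1 Covariance operators

We return to the notation of Section 1. Condition (1) holds for Gaussian and log-concave laws. By Rosenthal's inequality, it also holds when the standardized Karhunen–Loève scores are independent and bounded in $L^q$.

**Proposition 8** *Let $\Gamma$ have infinite rank, with unit eigenvectors $e_j$ for its positive eigenvalues $\lambda_j$.*

*(i) If (1) holds for some $q>4$, then (2) holds and $\sqrt n(\hat\lambda_j-\mathbb E\hat\lambda_j)_j$ converges in law in $l^1$. If the $\lambda_j$ are simple, the limit is centered Gaussian with covariances $\operatorname{Cov}(\langle X,e_j\rangle^2,\langle X,e_k\rangle^2)$, and*

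$$\mathbb E\sum_j\Big|\hat\lambda_j-\mathbb E\hat\lambda_j-\frac1n\sum_{i=1}^n\big(\langle X_i,e_j\rangle^2-\lambda_j\big)\Big|=o(n^{-1/2}).$$

*(ii) If $\mathbb E|X|^4<\infty$, then $\sqrt n\,(\|\Gamma_n-\Gamma\|_1-\mathbb E\|\Gamma_n-\Gamma\|_1)$ has a nondegenerate limit law.*

**Proof.** Replace $H$ by the closure of the range of $\Gamma$, which contains $X$ almost surely. Then $\Gamma$ is injective. Under (1),

$$\|\langle X,u\rangle^2\|_{2,1}\le\frac{qK}{q-4}\langle\Gamma u,u\rangle,$$

so $\kappa\le qK\operatorname{tr}\Gamma/(q-4)$. Theorems 4 and 6 give (i). Theorem 7, applied to $X\otimes X-\Gamma$, gives (ii). ■

Bounded kurtosis is not enough in (i), even if it holds in every direction. This follows from the next result, applied to any $W$ with $\mathbb EW^2<\infty$ and $\|W\|_{2,1}=\infty$.

**Proposition 9** *Let $W\ge0$ with $\mathbb EW=1$. Consider $X=\sqrt W\,\xi$, where $\xi$ is centered Gaussian, independent of $W$, with injective covariance. The following are equivalent.*

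*(a) $\int_0^\infty\mathbb P(W>t)^{1/2}dt<\infty$.*

*(b) For every such $\xi$, $\sqrt n(\hat\lambda-\mathbb E\hat\lambda)$ converges in law in $l^1$.*

*(c) For every such $\xi$, there are deterministic $c_n\in l^1$ such that $\sqrt n\,|\hat\lambda-c_n|_1$ is bounded in probability.*

**Proof.** Let $\gamma$ be standard normal and independent of $W$. From $\gamma^2\le\sum_{k\ge0}1_{\{\gamma^2>k\}}$ we get $\|W\gamma^2\|_{2,1}\le C\|W\|_{2,1}$. So (a) implies $\mathcal D$, hence (b). Clearly (b) implies (c).

Suppose that (a) fails. With $F(t)=\mathbb P(W>t)$, the function $\beta(b)=\int_0^b\sqrt{F(1-F)}$ is unbounded. Let $F_n,F_n'$ be the empirical versions of $F$ for two independent samples, and put $Y_{n,b}=\sqrt n\int_0^b|F_n-F_n'|$. Then $\mathbb EY_{n,b}^2\le2\beta(b)^2$ and $\mathbb EY_{n,b}\to2\beta(b)/\sqrt\pi$. If $\beta(b)>0$, the Paley–Zygmund inequality gives

$$\mathbb P\big(Y_{n,b}>\beta(b)/2\big)\ge1/8\qquad\text{for large }n. \tag{16}$$

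Split $H$ into orthogonal blocks of dimensions $d_1<d_2<\cdots$, and give $\xi$ the covariance $2^{-l}I/d_l$ on block $l$. Put $m_l=d_1+\dots+d_{l-1}$ and $\tau_l=2^{1-l}$. The dimensions are chosen inductively. First take $b_l$ with $\tau_l\beta(b_l)\ge2l$. Next take $n_l>n_{l-1}$ satisfying (16) for $b_l$, with $\sqrt{n_l}\ge2m_lb_l$. Finally take $d_l=n_l^4$.

Let $n=n_l$. The operator $n\Gamma_n$ has the same nonzero eigenvalues as the Gram matrix

$$(\langle X_i,X_j\rangle)_{i,j\le n}=P+\tau_l\operatorname{diag}(W_1,\dots,W_n)+E .$$

Here $P$ is the contribution of the first $l-1$ blocks and has rank at most $m_l$. The remaining blocks have total variance $\tau_l$, and the squared Hilbert–Schmidt norm of their covariance is at most $1/(3d_l)$. Thus $\mathbb E|E_{ij}|\le d_l^{-1/2}$ and $\mathbb E\|E\|_1\le1$. By (3) and (4), two independent samples satisfy

$$\sqrt n\,|\hat\lambda-\hat\lambda'|_1\ge\tau_l\Big(Y_{n,b_l}-\frac{2m_lb_l}{\sqrt n}\Big)-\frac{\|E\|_1+\|E'\|_1}{\sqrt n}.$$

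The right side exceeds $l-2$ with probability at least $1/8-o(1)$ as $l\to\infty$. This rules out (c). ■

**Remark 10** The centering cancels when two independent samples of the same size are compared, provided their laws agree up to an orthogonal transformation of $H$. Under the assumptions of Proposition 8(i), with simple eigenvalues, $\sqrt n\sum_j|\hat\lambda_j-\hat\lambda_j'|$ then converges in law to $\sqrt2\,|\zeta|_1$, where $\zeta$ is the Gaussian limit found there. No truncation of the spectrum has to be chosen.

### 4.2 Cross-covariance operators

Let $(X_i,Y_i)$ be i.i.d. copies of a centered, square integrable pair $(X,Y)$, with arbitrary dependence between $X$ and $Y$. Put $\Delta=\mathbb E(X\otimes Y)$ and $\Delta_n=n^{-1}\sum_iX_i\otimes Y_i$, and let $s(\cdot)$ denote the sequence of singular values.

**Proposition 11** *Suppose that $X$ and $Y$ each satisfy (1) with their own covariance operator, for some $q>4$. Then*

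$$\mathbb E\,|s(\Delta_n)-\mathbb Es(\Delta_n)|_1\le\frac{CqK}{q-4}\,\frac{\mathbb E|X|^2+\mathbb E|Y|^2}{\sqrt n}.$$

*Moreover, $\sqrt n\,(s(\Delta_n)-\mathbb Es(\Delta_n))$ converges in law in $l^1$ if $\Delta=0$, and also if both $\Delta$ and $\Delta^*$ are injective.*

**Proof.** Work in $H\oplus H$ with $r=2$ and $V(a,b)=(aX,bY)$, and let $J$ exchange the two coordinates. The positive eigenvalues of $n^{-1}\sum_iT_i$ are the singular values of $\Delta_n$. Since $|V^*(x,y)|^2=\langle X,x\rangle^2+\langle Y,y\rangle^2$, we have $\kappa\le qK(\mathbb E|X|^2+\mathbb E|Y|^2)/(q-4)$. Apply Theorem 4, and then Theorem 6(i) or 6(ii). ■
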